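\documentclass[journal, onecolumn, 11pt, draftcls]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\G}{\mcal{G}}
\newcommand{\N}{\mcal{N}}
\newcommand{\W}{\mcal{W}}
\newcommand{\Cy}{\mcal{C}}
\newcommand{\Etilde}{\widetilde{E}}
\newcommand{\Id}{\mbf{I}}
\newcommand{\Jhat}{\widehat{\mbf{J}}}
\newcommand{\Jtil}{\widetilde{\mbf{J}}}
\newcommand{\Sighat}{\widehat{\mbf{\Sigma}}}
\newcommand{\Gam}{\mbf{\Gamma}}
\newcommand{\Mod}{\mathbb{J}}
\newcommand{\Sym}{\mathbb{S}}
\DeclareMathOperator{\tl}{tl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Neighborhood Radii for Positive Definite Distributed Estimation of Gaussian Graphical Models}
\author{Claude}
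\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed estimators for Gaussian graphical models assemble the concentration matrix row by row, each row being computed from the data within $k$ hops of a node. The assembled matrix need not be positive definite. We ask how large $k$ must be before some consistent estimator, of any form, can guarantee that it is. For every graph, the answer lies between $(\tl-1)/4$ and $\tl$, where $\tl$ is the tree-length of the graph. When the eigenvalues are known to lie in $[1,\kappa]$, a smaller radius can suffice. For this case we give a local screening rule that enforces positive definiteness and leaves the relaxed marginal likelihood estimator unchanged with probability tending to one. A class of bounded-degree graphs admits, for every $\kappa$, uniformly consistent positive definite estimators of bounded radius if and only if it has Yu's property~A. On the square lattice with $p$ nodes, the optimal radius has order $\min\{\sqrt\kappa,\sqrt p\}$. Over all graphs of bounded degree, it is bounded below an explicit critical value of $\kappa$ and has order $\sqrt\kappa\log p$ from that value up to $\kappa=p$. Finally, on the lattice, every accurate estimator whose radius is too small needs order $\log p$ samples to be positive definite with constant probability, even when the model is correct.
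\end{abstract}

\section{Introduction}

A Gaussian graphical model (GGM) with a known graph is parameterized by a sparse positive definite concentration matrix~\cite{lauritzen}. Each row of this matrix describes the conditional distribution of one variable given its neighbors, so the rows can be estimated separately from nearby data. This is the basis of distributed estimation by pseudo-likelihood~\cite{wiesel,liu} and by the relaxed maximum marginal likelihood (RMML) method of Meng, Wei, Wiesel and Hero~\cite{meng}. In RMML, each node fits a marginal model to its $k$-hop neighborhood and reports one row, and the rows are then averaged along edges to restore symmetry. The method is consistent already for $k=1$, and its experimental error for $k=2$ is close to that of centralized maximum likelihood (ML). Extensions to other Markov random fields appear in~\cite{mizrahi,massam}.

Averaging restores symmetry but not positive definiteness. An indefinite estimate does not define a Gaussian distribution, so it cannot be used to evaluate a likelihood or to draw samples. Error bounds such as those in~\cite{meng} imply definiteness with high probability when the model is correct and the sample is large. The centralized ML estimate, by contrast, is positive definite whenever it exists.

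Two local constructions with such a guarantee are known. On a chordal graph, the ML estimate is itself a sum of local terms~\cite{lauritzen}. On a general graph, one can estimate a sparse Cholesky factor, as in Vecchia's method~\cite{vecchia} and its recent nonparametric version~\cite{derrickson}. The true factor generally has long-range fill-in, however, and discarding it introduces bias. There is also work on entrywise maps that preserve the definiteness of sparse matrices~\cite{guillot}, and on partial matrices that are positive semidefinite on every clique~\cite{blekherman}. To our knowledge, it has not been asked how many hops are needed to obtain consistency and positive definiteness together.

This paper answers that question, with lower bounds that cover all estimators and not only RMML. Our main result is that the required radius is, within a constant factor, the \emph{tree-length} of the graph. On a square lattice this is a constant fraction of the diameter, although one hop suffices for consistency alone.

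We then consider models with known eigenvalue bounds, for which we propose a screening rule that can be appended to RMML. We show that the classes of bounded-degree graphs on which a bounded radius suffices for uniform consistency, at every condition number, are exactly those with \emph{property~A}, a notion from coarse geometry~\cite{yu}. We also determine the order of the optimal radius on lattices and in the worst case over bounded-degree graphs.

The proofs draw on several earlier ideas. Ruozzi and Tatikonda~\cite{ruozzi} explain failures of Gaussian belief propagation by indefinite matrices on covering graphs, which that algorithm cannot distinguish from the original. Our lower bounds are similar in spirit, but our nodes know the entire graph, so the ambiguity has to come from the data distribution alone. For tree-length we use the layering argument of Dourisboure and Gavoille~\cite{dourisboure}, together with the cycle extracted from it by Berger and Seymour~\cite{berger}. The connection between property~A and the localization of operator norms is due to~\cite{sako,brodzki}, and the spectral steps in Appendix~\ref{app:A} are a version of it. The use of polynomials in the adjacency matrix to reproduce Gaussian tree processes on graphs of large girth follows~\cite{csoka}.

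Section~\ref{sec:bkgd} reviews the model and the graph notions we need. Section~\ref{sec:est} formulates the problem and presents two estimators, which are analyzed in Section~\ref{sec:analysis} together with the lower bounds. Implementation is discussed in Section~\ref{sec:comp}, explicit examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. The proofs are in the appendices. \\

\noindent\textbf{Notation.} Matrices and vectors are written in boldface and node sets in calligraphic letters. The principal submatrix of $\mbf{M}$ on $\mcal{B}$ is $\mbf{M}_{\mcal{B},\mcal{B}}$. If $\mbf{K}$ is indexed by a subset of the nodes, $\mbf{K}\oplus\Id$ is its block diagonal extension by the identity. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\mbf{1}$ for the all-ones vector. Distances and diameters are measured in the whole graph, and $\N_k(i):=\{j:\dist(i,j)\le k\}$. Logarithms are natural.

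\section{Background}
\label{sec:bkgd}

\subsection{Gaussian Graphical Models}

Let $\G=(V,E)$ be a connected simple graph with $p\ge2$ nodes, and let $\Etilde$ consist of the edges and the diagonal pairs. Write $\Sym(\G)$ for the symmetric matrices that vanish outside $\Etilde$. We observe $T$ independent samples of a zero-mean Gaussian vector $\mbf{x}$ with concentration matrix $\mbf{J}\in\Sym(\G)$, and denote the sample covariance by $\Sighat$. The parameter sets considered are
\begin{align*}
\Mod(\G,\infty)&:=\{\mbf{J}\in\Sym(\G):\mbf{J}\succ\mbf{0}\},\\
\Mod(\G,\kappa)&:=\{\mbf{J}\in\Sym(\G):\Id\preceq\mbf{J}\preceq\kappa\Id\},\qquad 1<\kappa<\infty.
\end{align*}
Any known pair of eigenvalue bounds reduces to the second form by rescaling.

\subsection{Relaxed Marginal Likelihood Estimation}

For $\N=\N_k(i)$, the \emph{buffer} nodes are those with a neighbor outside $\N$. The RMML method~\cite{meng} minimizes $\trace(\Sighat_{\N,\N}\mbf{K})-\log\det\mbf{K}$ over positive definite $\mbf{K}$ supported on $\Etilde$ and on pairs of buffer nodes, and keeps row $i$ of the minimizer. (If there is no minimizer, we use row $i$ of $\Id$.) For $k=1$ this is row $i$ of $(\Sighat_{\N,\N})^{-1}$. The entries $(i,j)$ and $(j,i)$ are then averaged. The resulting estimator is consistent~\cite[Thm.~1]{meng}.

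\subsection{Tree-Length and Property A}

A \emph{tree decomposition} of $\G$ is a family of node sets, called bags, indexed by the vertices of a tree. Each edge must lie in some bag, and the bags containing any given node must form a nonempty subtree. The \emph{tree-length} $\tl(\G)$ is the minimum, over tree decompositions, of the largest diameter of a bag~\cite{dourisboure}. Chordal graphs have tree-length one. In general, bounded tree-length is equivalent to being boundedly quasi-isometric to a tree~\cite{berger}.

An \emph{$(\ell,\epsilon)$-partition} of $\G$ is a finite family of functions $\phi_a:V\to\mathbb{R}$, each with support of diameter at most $\ell$, such that
\begin{equation}
\sum_a\phi_a(u)^2=1\quad(u\in V),\qquad \sum_a\bigl(\phi_a(u)-\phi_a(v)\bigr)^2\le\epsilon^2\quad(\{u,v\}\in E).
\label{eq:partition}
\end{equation}
A class of graphs of bounded degree has \emph{property A} if for each $\epsilon>0$ there is an $\ell\ge1$ such that every graph in the class has an $(\ell,\epsilon)$-partition. This is a standard equivalent form of Yu's definition~\cite{yu},~\cite[Prop.~3.2]{tu}, and it is the only form used in our proofs. Bounded-degree graphs excluding a fixed minor, such as planar graphs, have property~A~\cite{ostrovskii,higson}. Expanders do not (see~\cite{sako}).

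\section{Positive Definite Distributed Estimation in GGMs}
\label{sec:est}

\subsection{Problem Formulation}

A \emph{$k$-hop estimator} specifies, for each $T$, a matrix $\Jhat$ supported on $\Etilde$ whose $i$th row is a measurable function of the samples of $\mbf{x}_{\N_k(i)}$. These functions may depend arbitrarily on $\G$, $i$, $T$ and $\kappa$. Symmetry is not required. In this terminology, averaging along edges costs one hop, so symmetrized two-hop RMML is a three-hop estimator.

We call a matrix $\mbf{M}$ \emph{semidefinite} if $\mbf{v}^\top\mbf{M}\mbf{v}\ge0$ for all $\mbf{v}$. An estimator is \emph{valid} if, for each $T$, it is semidefinite with probability one. All nondegenerate Gaussian laws have the same null sets, so validity does not depend on which of them generates the data. An estimator is \emph{consistent} on $\Mod(\G,\kappa)$ if $\Jhat\to\mbf{J}$ in probability as $T\to\infty$ for every $\mbf{J}$ in that set. For $1<\kappa\le\infty$, our object of study is
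\[
k^*(\G,\kappa):=\min\{k\ge1:\text{some valid $k$-hop estimator is consistent on }\Mod(\G,\kappa)\},
\]
which is nondecreasing in $\kappa$.

The lower bounds below use only this weak notion of validity. The upper bounds are attained by estimators that are symmetric and strictly positive definite, which we now describe.

\subsection{Case I: No Eigenvalue Bounds}

Fix a tree decomposition, and let $\mcal{H}\supseteq\G$ be the chordal graph in which two nodes are adjacent if they share a bag. When $T$ is at least the largest clique size, the ML estimate for $\mcal{H}$ exists almost surely, is positive definite, and equals~\cite[Ch.~5]{lauritzen}
\begin{equation}
\Jhat^{\mcal{H}}=\sum_{\Cy}\bigl[(\Sighat_{\Cy,\Cy})^{-1}\bigr]^0-\sum_{\mcal{S}}\bigl[(\Sighat_{\mcal{S},\mcal{S}})^{-1}\bigr]^0 .
\label{eq:chordal}
\end{equation}
Here $\Cy$ runs over the maximal cliques, $\mcal{S}$ runs over the separators of a junction tree with multiplicity, and $[\cdot]^0$ pads with zeros. We remove the entries outside $\Etilde$ by the diagonal compensation of Ajiz and Jennings~\cite{ajiz}:
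\begin{equation}
\Jhat_{i,j}=\Jhat^{\mcal{H}}_{i,j}\quad(\{i,j\}\in E),\qquad
\Jhat_{i,i}=\Jhat^{\mcal{H}}_{i,i}+\sum_{j:(i,j)\notin\Etilde}\bigl|\Jhat^{\mcal{H}}_{i,j}\bigr| .
\label{eq:comp}
\end{equation}
For smaller $T$ we output $\Id$.

\subsection{Case II: Known Eigenvalue Bounds}

Let $\Jtil$ be a symmetric, consistent $k_0$-hop estimator. Unless stated otherwise it is symmetrized two-hop RMML, so $k_0=3$. Given a radius $\ell\ge1$ and a slack $0<\delta\le1/2$, define the set of \emph{accepted} nodes and the \emph{screened estimator} by
\begin{equation}
\W:=\bigl\{i:(1-\delta)\Id\preceq\Jtil_{\N_\ell(i),\N_\ell(i)}\preceq(\kappa+\delta)\Id\bigr\},\qquad \Jhat:=\Jtil_{\W,\W}\oplus\Id .
\label{eq:screen}
\end{equation}
A rejected node is thus treated as independent of the others. Row $i$ of $\Jhat$ depends on row $i$ of $\Jtil$ and on the tests at $i$ and its neighbors, so $\Jhat$ is a $(k_0+\ell+1)$-hop estimator.

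If $\mbf{J}\in\Mod(\G,\kappa)$ and $\|\Jtil-\mbf{J}\|\le\delta$, then every node is accepted, by eigenvalue interlacing. Hence $\Jhat=\Jtil$ with probability tending to one, and screening preserves both consistency and the limiting distribution. It remains to choose $\ell$ so that $\Jhat\succ\mbf{0}$ for all data.

\section{Analysis}
\label{sec:analysis}

\subsection{Optimal Radius: No Eigenvalue Bounds}

Our first theorem determines the required radius, within a constant factor, for every graph.

\begin{theorem}[Tree-length]\label{thm:tl}
For every connected graph $\G$,
\[
\frac{\tl(\G)-1}{4}\;\le\;k^*(\G,\infty)\;\le\;\tl(\G).
\]
The upper bound is attained by~\eqref{eq:comp} with an optimal tree decomposition.
\end{theorem}

For the lower bound, we find a cycle divided into three arcs such that no node of the cycle sees all three. We place a suitable GGM on this cycle and negate all covariances between different arcs. On any two arcs this merely changes the signs of some variables, so each node of the cycle still sees data from a GGM on $\G$. Consistency therefore determines the row that it reports. The model can be chosen so that the modified covariance is positive definite while the reported rows form an indefinite matrix. The proof is given in Appendix~\ref{app:tl}.

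\subsection{Optimal Radius: Known Eigenvalue Bounds}

The models used for Theorem~\ref{thm:tl} become ill-conditioned as the cycle grows. It is therefore natural to ask when a bound on $\kappa$ permits a radius independent of $p$. For a class $\mathfrak{G}$ of graphs, we call a family of estimators, one for each graph, \emph{uniformly consistent} if for every $\epsilon>0$,
\begin{equation}
\sup_{\G\in\mathfrak{G}}\ \sup_{\mbf{J}\in\Mod(\G,\kappa)}\ \max_i\ P_{\mbf{J}}\Bigl\{\max_j|\Jhat_{i,j}-\mbf{J}_{i,j}|>\epsilon\Bigr\}\ \overset{T\to\infty}{\longrightarrow}\ 0.
\label{eq:uniform}
\end{equation}
If the degrees are at most $d$, one-hop RMML satisfies~\eqref{eq:uniform}, with or without averaging. This is because it inverts sample covariances of order at most $d+1$ whose population eigenvalues lie in $[1/\kappa,1]$. Requiring validity as well imposes a geometric condition.

\begin{theorem}[Property A]\label{thm:A}
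For a class $\mathfrak{G}$ of connected graphs of bounded degree, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $1<\kappa<\infty$ there are a $k$ and a uniformly consistent family of valid $k$-hop estimators on $\mathfrak{G}$.
\item[(ii)] The class $\mathfrak{G}$ has property A.
\end{enumerate}
When these hold, the estimators can be obtained by screening one-hop RMML.
\end{theorem}

The next two theorems give the dependence on $\kappa$, first for a class with property~A and then in the worst case.

\begin{theorem}[Lattice graphs]\label{thm:lattice}
If $\G$ is the $m\times m$ lattice and $1<\kappa\le\infty$, then
\[
\tfrac{1}{480}\min\{m,\sqrt\kappa\}\;\le\;k^*(\G,\kappa)\;\le\;11\min\{m,\sqrt\kappa\}.
\]
\end{theorem}

\begin{theorem}[Bounded-degree graphs]\label{thm:deg}
For $d\ge3$, let $k_d^*(p,\kappa)$ be the maximum of $k^*(\G,\kappa)$ over connected graphs with at most $p$ nodes and degrees at most $d$, and put
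\[
\kappa_d:=\left(\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}\right)^2 .
\]
If $\kappa<\kappa_d$, then $k_d^*(p,\kappa)$ is bounded in $p$. There are constants $c>0$ and $p_0$, depending only on $d$, such that for $p\ge p_0$ and $\kappa_d\le\kappa\le p$,
\[
c\sqrt\kappa\,\log p\;\le\;k_d^*(p,\kappa)\;\le\;5+\tfrac14\sqrt\kappa\,\log(4p).
\]
\end{theorem}

Theorems~\ref{thm:A}--\ref{thm:deg} are proved in Appendices~\ref{app:A}--\ref{app:deg}.

\vspace{1em}
\noindent\emph{Remarks:}\\
1) The upper bounds that involve $\kappa$ are attained by the screened estimator~\eqref{eq:screen}. The bound $5+\frac14\sqrt\kappa\log(4p)$ holds for every graph and every finite $\kappa$, regardless of degree.\\
2) The constant $\kappa_d$ equals $(d+2\sqrt{d-1})/(d-2\sqrt{d-1})$, the ratio familiar from Ramanujan graphs and spectral sparsification~\cite{batson}.\\
3) Property~A implies that $k^*(\G,\kappa)$ is bounded on $\mathfrak{G}$ for each finite $\kappa$. Our proof of the converse uses the uniformity in~\eqref{eq:uniform}, and we do not know whether pointwise consistency is enough. The lower bounds in Theorems~\ref{thm:tl}, \ref{thm:lattice} and~\ref{thm:deg} need only pointwise consistency.

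\subsection{Probability of Failure in the High-Dimensional Regime}

The preceding lower bounds show that an estimator with too small a radius fails with positive probability. Their proofs also show that failure is typical under certain misspecified distributions. In high dimensions it is typical under a correctly specified model as well.

\begin{theorem}[Failure under a correct model]\label{thm:prob}
Let $\G$ be the $m\times m$ lattice, $k\ge1$, $n=8k+4$ and $\kappa\ge(40n)^2$. Suppose that at sample size $T$ a $k$-hop estimator satisfies
\begin{equation}
P_{\mbf{J}}\Bigl\{\max_j|\Jhat_{i,j}-\mbf{J}_{i,j}|>1\Bigr\}\le\frac1{2n}\qquad\text{for all }i\in V,\ \mbf{J}\in\Mod(\G,\kappa).
\label{eq:accuracy}
\end{equation}
Then for some $\mbf{J}^*\in\Mod(\G,\kappa)$, depending only on $m$ and $k$,
\[
P_{\mbf{J}^*}\{\Jhat\text{ is semidefinite}\}\le\exp\left(-\frac14\Bigl\lfloor\frac{m}{4k+2}\Bigr\rfloor^2e^{-58T}\right).
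\]
\end{theorem}

The proof is in Appendix~\ref{app:prob}. For fixed $k$ and $T\le(\log p)/59$, the bound tends to zero as $p=m^2\to\infty$. Yet one-hop RMML satisfies~\eqref{eq:accuracy} with a number of samples independent of $p$. So does its screened version of radius at most $11\sqrt\kappa$, which is always positive definite. The need for order $\log p$ samples therefore comes from the small radius.

\section{Computational Complexity and Implementation}
\label{sec:comp}

To apply~\eqref{eq:screen}, node $i$ collects the estimated rows in $\N_\ell(i)$, tests two matrix inequalities in $O(|\N_\ell(i)|^3)$ operations, and sends one bit to each neighbor. The samples travel no farther than they do for the base estimator. For fixed $\kappa$ on a class with property~A, and for fixed $\kappa<\kappa_d$ on all graphs of degree at most $d$, the added work is $O(p)$ and can be done in parallel. The estimator~\eqref{eq:comp} inverts one matrix for each clique and separator of $\mcal{H}$. These matrices can be large even when the bags have small diameter.

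Any deterministic protocol that exchanges messages along edges for $k$ synchronous rounds is a $k$-hop estimator, whatever the size of its messages. Our lower bounds on the radius are therefore also lower bounds on the number of rounds. In particular, they apply to consensus methods such as those of~\cite{wiesel,liu} when these are stopped after a fixed number of rounds.

\section{Examples}
\label{sec:ex}

The failure of RMML can be checked by hand. Let $\mbf{A}$ be the adjacency matrix of the five-cycle, and draw the data from the covariance $5\Id+3\mbf{A}$, whose smallest eigenvalue is $5-6\cos(\pi/5)>0$. Every one-hop covariance block is
\[
\begin{bmatrix}5&3&0\\3&5&3\\0&3&5\end{bmatrix},
\]
and the middle row of its inverse is $(-3,5,-3)/7$. One-hop RMML thus converges to $(5\Id-3\mbf{A})/7$. This matrix is symmetric, so averaging does not change it, and it has the eigenvalue $-1/7$.

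The same happens for every $k$. On the cycle with $4k+1$ nodes, take the covariance
\[
\mbf{S}_{u,v}=\frac{\sin\bigl((2k-\dist(u,v))\omega\bigr)}{\sin\omega}.
\]
As $\omega\to0$, this tends to the circular autocorrelation of the indicator of $2k$ consecutive nodes. That limit is positive definite because $2k$ and $4k+1$ are coprime, so $\mbf{S}\succ\mbf{0}$ for small $\omega>0$. Put
\[
\mbf{M}=\frac{2\cos(\omega)\Id-\mbf{A}}{2\cos(2k\omega)}.
\]
Then $(\mbf{M}\mbf{S})_{u,v}=\Id_{u,v}$ whenever $\dist(u,v)\le2k-1$. For each $k$-hop neighborhood $\N$, the non-buffer rows of $(\mbf{S}_{\N,\N})^{-1}$ are therefore those of $\mbf{M}$. This inverse is feasible, and hence optimal, for the population RMML problem. So $k$-hop RMML converges to $\mbf{M}$, and $\mbf{1}^\top\mbf{M}\mbf{1}<0$.

\section{Conclusion}
\label{sec:concl}

One hop is enough to estimate a GGM consistently, but guaranteeing a positive definite estimate can take many more. Without eigenvalue bounds, the required radius is the tree-length of the graph, within a constant factor. With eigenvalue bounds, a bounded radius suffices for uniform consistency at every condition number exactly on the bounded-degree classes with property~A. A local screening step then provides the guarantee without altering the limiting distribution of RMML. We have not tried to optimize the numerical constants.

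\appendices

\section{Proof of Theorem~\ref{thm:tl}}
\label{app:tl}

We first formalize the obstruction. Let $\mbf{S}\succ\mbf{0}$, $\mbf{M}\in\Sym(\G)$ and $\Cy\subseteq V$. We call $(\mbf{S},\mbf{M})$ a \emph{$(k,\kappa)$-decoy on $\Cy$} if $\mbf{M}_{\Cy,\Cy}$ has a negative eigenvalue and, for each $i\in\Cy$, there is a $\mbf{J}^i\in\Mod(\G,\kappa)$ such that
\begin{equation}
\bigl((\mbf{J}^i)^{-1}\bigr)_{\N_k(i),\N_k(i)}=\mbf{S}_{\N_k(i),\N_k(i)},\qquad \mbf{J}^i_{i,j}=\mbf{M}_{i,j}\ \text{ for all }j.
\label{eq:decoy}
\end{equation}

\begin{lemma}\label{lem:decoy}
If a $(k,\kappa)$-decoy exists, then $k^*(\G,\kappa)>k$.
\end{lemma}

\begin{IEEEproof}
Apply a $k$-hop estimator that is consistent on $\Mod(\G,\kappa)$ to Gaussian data with covariance $\mbf{S}$. For $i\in\Cy$, row $i$ has the same distribution as it has under $\mbf{J}^i$, so it converges in probability to row $i$ of $\mbf{M}$. Hence $\Jhat_{\Cy,\Cy}\to\mbf{M}_{\Cy,\Cy}$, and the probability that $\Jhat$ is semidefinite tends to zero. The estimator is not valid.
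\end{IEEEproof}

Consider a cycle of $\G$, not necessarily induced, whose node set $\Cy$ is partitioned into three nonempty arcs $\mcal{A}_1,\mcal{A}_2,\mcal{A}_3$. We call it \emph{$k$-wide} if no ball $\N_k(i)$ with $i\in\Cy$ meets all three arcs. For a matrix $\mbf{X}$ indexed by $\Cy$, let $\bd(\mbf{X})$ be its block diagonal part with respect to the arcs. The map $\Psi(\mbf{X}):=2\bd(\mbf{X})-\mbf{X}$ negates all entries between different arcs. The next lemma is proved in Appendix~\ref{app:triangle}.

\begin{lemma}\label{lem:triangle}
Let $n=|\Cy|$. There is a symmetric matrix $\mbf{K}$ indexed by $\Cy$, supported on the diagonal and the edges of the cycle, such that with $\Gam=\mbf{K}^{-1}$:
\begin{enumerate}
\item[(a)] $\Id\preceq\mbf{K}\preceq(40n)^2\Id$;
\item[(b)] $\mbf{1}^\top\Psi(\mbf{K})\mbf{1}=-15n/2$;
\item[(c)] $\frac1{49}\Gam\preceq\Psi(\Gam)\preceq13\,\Gam$;
\item[(d)] $\rank(\Psi(\Gam)-\Gam)\le6$.
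\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:wide}
If the cycle is $k$-wide, then $\mbf{S}=\Psi(\Gam)\oplus\Id$ and $\mbf{M}=\Psi(\mbf{K})\oplus\Id$ form a $(k,(40n)^2)$-decoy on $\Cy$.
\end{lemma}

\begin{IEEEproof}
By (c), $\mbf{S}\succ\mbf{0}$, and by (b), $\mbf{M}_{\Cy,\Cy}$ has a negative eigenvalue. Let $i\in\mcal{A}_r$, and let $\mbf{D}$ be diagonal with entries $-1$ on $\mcal{A}_r$ and $+1$ on the other two arcs. By (a), $\mbf{J}^i:=\mbf{D}\mbf{K}\mbf{D}\oplus\Id$ lies in $\Mod(\G,(40n)^2)$. Its $i$th row is that of $\mbf{M}$. Its inverse $\mbf{D}\Gam\mbf{D}\oplus\Id$ differs from $\mbf{S}$ only in entries between the other two arcs, and $\N_k(i)$ misses at least one of those arcs. Thus~\eqref{eq:decoy} holds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tl}]
\emph{Upper bound.} Take a decomposition whose bags have diameter at most $\tl(\G)$. Row $i$ of~\eqref{eq:chordal} involves only cliques and separators containing $i$, and these lie in $\N_{\tl(\G)}(i)$. Row $i$ of~\eqref{eq:comp} is a function of that row. For each non-edge $\{u,v\}$ of $\G$ with $h=\Jhat^{\mcal{H}}_{u,v}$, compensation adds the semidefinite block
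\[
\begin{bmatrix}|h|&-h\\-h&|h|\end{bmatrix}
\]
on $\{u,v\}$. Hence $\Jhat\succeq\Jhat^{\mcal{H}}\succ\mbf{0}$ almost surely. Since $\Mod(\G,\infty)\subseteq\Mod(\mcal{H},\infty)$, we have $\Jhat^{\mcal{H}}\to\mbf{J}$ in probability. Each such $h$ then tends to zero, so $\Jhat$ is consistent.

\emph{Lower bound.} Let $k=k^*(\G,\infty)$. By Lemmas~\ref{lem:decoy} and~\ref{lem:wide}, $\G$ has no $k$-wide cycle. Fix a root and a breadth-first spanning tree. Call two nodes at depth $j$ equivalent if they are joined by a path whose nodes all have depth at least $j$. The neighbors at depth $j-1$ of a class at depth $j$ lie in a single class, its parent. The sets formed by each class together with its parent are the bags of a tree decomposition~\cite{dourisboure},~\cite[proof of 3.1]{berger}. Every node other than the root has a neighbor in its parent class. Hence, if all classes have diameter at most $4k$, then $\tl(\G)\le4k+1$, as required.

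Suppose instead that $u$ and $v$ are equivalent nodes at depth $j$ with $\dist(u,v)>4k$. Their deepest common ancestor $w$ has depth at most $j-3$. Let $\mcal{A}_1$ be the tree path from $w$ to $u$, without $u$. Let $\mcal{A}_2$ be the tree path from $w$ to $v$, without its two ends. Let $\mcal{A}_3$ be a path from $u$ to $v$ through depths at least $j$. These are three disjoint nonempty arcs of a cycle.

This cycle is not $k$-wide, so for some node $i$ on it, $\N_k(i)$ contains nodes $v_r\in\mcal{A}_r$ for $r=1,2,3$. We may take one of the $v_r$ to be $i$. The distance $\dist(u,v_1)$ equals $j$ minus the depth of $v_1$, and $v_3$ has depth at least $j$. Thus $\dist(u,v_1)\le\dist(v_1,v_3)$, and likewise $\dist(v,v_2)\le\dist(v_2,v_3)$. It follows that
\[
\dist(u,v)\le\dist(v_3,v_1)+\dist(v_1,v_2)+\dist(v_2,v_3)\le2\sum_{r=1}^3\dist(i,v_r)\le4k,
\]
a contradiction.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:A}}
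\label{app:A}

Let $d$ bound the degrees. Sufficiency rests on the IMS localization formula~\cite[Ch.~3]{cycon}, in the following discrete form.

\begin{lemma}\label{lem:ims}
If $\G$ has an $(\ell,\epsilon)$-partition with $\ell\ge1$ and $d\kappa\epsilon^2<2$, then the screened estimator with $\delta=1/2$ is positive definite for all data.
\end{lemma}

\begin{IEEEproof}
Let $\mbf{f}\ne\mbf{0}$ be supported on $\W$, and let $\mbf{f}^a$ have entries $\phi_a(u)f_u$. By~\eqref{eq:partition},
\[
\mbf{f}^\top\Jtil\mbf{f}=\sum_a(\mbf{f}^a)^\top\Jtil\mbf{f}^a+\sum_{\{u,v\}\in E}\Jtil_{u,v}f_uf_v\sum_a\bigl(\phi_a(u)-\phi_a(v)\bigr)^2 .
\]
Each nonzero $\mbf{f}^a$ is supported in $\N_\ell(i)$ for some $i\in\W$. The first sum is therefore at least $\frac12\sum_a\|\mbf{f}^a\|^2=\frac12\|\mbf{f}\|^2$. For an edge $\{u,v\}$ within $\W$, the corresponding $2\times2$ submatrix has its eigenvalues in an interval of length $\kappa$, so $|\Jtil_{u,v}|\le\kappa/2$. Also $\sum_{\{u,v\}\in E}|f_uf_v|\le d\|\mbf{f}\|^2/2$. Hence $\mbf{f}^\top\Jtil\mbf{f}\ge(\frac12-\frac14d\kappa\epsilon^2)\|\mbf{f}\|^2>0$.
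\end{IEEEproof}

For necessity we need indefinite matrices that are well conditioned on all sets of small diameter.

\begin{lemma}\label{lem:notA}
If $\mathfrak{G}$ lacks property A, there is a $\kappa$ with the following property. For every $\ell\ge1$ there are $\G\in\mathfrak{G}$ and $\mbf{M}\in\Sym(\G)$ such that $\lambda_{\min}(\mbf{M})=-1$, $\|\mbf{M}\|\le\kappa$, and $\mbf{M}_{\mcal{B},\mcal{B}}\succeq\Id$ for every $\mcal{B}$ of diameter at most $\ell$.
\end{lemma}

\begin{IEEEproof}
There is an $\epsilon_0>0$ such that, for each $\ell$, some $\G\in\mathfrak{G}$ has no $(\ell,\epsilon_0)$-partition. Fix $\ell$ and such a graph. Call $\phi:V\to\mathbb{R}$ local if its support has diameter at most $\ell$, and define $\mbf{g}(\phi)\in\mathbb{R}^V$ by
\[
g_u(\phi)=\sum_{v\sim u}\bigl(\phi(u)-\phi(v)\bigr)^2-\tfrac14\epsilon_0^2\,\phi(u)^2 .
\]
The finite sums $\sum_a\mbf{g}(\phi_a)$ over local functions form a convex cone.

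Suppose that one such sum had all its entries negative. The vectors $\boldsymbol{\xi}_u=(\phi_a(u))_a$ would then be nonzero, with $\|\boldsymbol{\xi}_u-\boldsymbol{\xi}_v\|<\frac12\epsilon_0\|\boldsymbol{\xi}_u\|$ for $v\sim u$. Since
\[
\left\|\frac{\boldsymbol{\xi}_u}{\|\boldsymbol{\xi}_u\|}-\frac{\boldsymbol{\xi}_v}{\|\boldsymbol{\xi}_v\|}\right\|\le\frac{2\|\boldsymbol{\xi}_u-\boldsymbol{\xi}_v\|}{\|\boldsymbol{\xi}_u\|},
\]
normalizing them would give an $(\ell,\epsilon_0)$-partition. The cone therefore misses the open negative orthant. By the separating hyperplane theorem, there are weights $\mu_u\ge0$, not all zero, such that for every local $\phi$,
\[
\mcal{E}(\phi):=\sum_{\{u,v\}\in E}(\mu_u+\mu_v)\bigl(\phi(u)-\phi(v)\bigr)^2\ge\tfrac14\epsilon_0^2\sum_u\mu_u\phi(u)^2 .
\]
Put $\nu_u=\sum_{v\sim u}(\mu_u+\mu_v)$ and $\gamma=(12d/\epsilon_0^2+2)^{-1}$. Using $\phi(v)^2\le2\phi(u)^2+2(\phi(u)-\phi(v))^2$, we obtain for local $\phi$
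\begin{equation}
\sum_u\nu_u\phi(u)^2=\sum_u\mu_u\sum_{v\sim u}\bigl(\phi(u)^2+\phi(v)^2\bigr)\le3d\sum_u\mu_u\phi(u)^2+2\mcal{E}(\phi)\le\mcal{E}(\phi)/\gamma .
\label{eq:gap}
\end{equation}
Let $\mbf{L}$ be the normalized Laplacian with edge weights $\mu_u+\mu_v$ on the nonempty set $\{u:\nu_u>0\}$, extended by the identity. Its spectrum lies in $[0,2]$ and contains $0$. By~\eqref{eq:gap}, $\mbf{L}_{\mcal{B},\mcal{B}}\succeq\gamma\Id$ whenever $\mcal{B}$ has diameter at most $\ell$. Take $\mbf{M}=(2/\gamma)\mbf{L}-\Id$ and $\kappa=4/\gamma$, which does not depend on $\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:A}]
\emph{(ii) implies (i).} Choose $\epsilon$ with $d\kappa\epsilon^2<2$, take the corresponding $\ell$, and screen symmetrized one-hop RMML with $\delta=1/2$. The result is valid by Lemma~\ref{lem:ims}. Row $i$ is unchanged if all rows of $\Jtil$ indexed by $\N_{\ell+1}(i)$ have entrywise error at most $\delta/(d+1)$. There are at most $(d+1)^{\ell+1}$ such rows, so a union bound gives~\eqref{eq:uniform}.

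\emph{(i) implies (ii).} Suppose that (i) holds and property A fails. Take $\kappa$ from Lemma~\ref{lem:notA}, and take $k$ and the estimators from (i). Put $\epsilon=1/(4(d+1))$ and $\eta=1/(32\kappa^2)$. Fix a $T$ for which the supremum in~\eqref{eq:uniform} is at most $\eta$.

Consider zero-mean Gaussian laws of dimension at most $(d+1)^k$. There is a $\zeta>0$ such that, if one covariance has spectrum in $[1/\kappa,1]$ and another is within $\zeta$ of it in norm, then their $T$-sample laws are within $\eta$ in total variation. By the Weierstrass theorem, there is a polynomial $h(x)=1/(2\kappa)+h_0(x)^2$ with $|h(x)-1/x|\le\zeta$ on $[1,\kappa]$. Let $r$ be its degree. None of these choices depends on the graph.

Now take $\G$ and $\mbf{M}$ from Lemma~\ref{lem:notA} with $\ell=2(k+r)$, and draw the data with covariance $\mbf{S}=h(\mbf{M})\succ\mbf{0}$. For a node $i$, put $\N=\N_k(i)$, $\mcal{B}=\N_{k+r}(i)$ and $\mbf{J}^i=\mbf{M}_{\mcal{B},\mcal{B}}\oplus\Id\in\Mod(\G,\kappa)$. Walks of length at most $r$ that start in $\N$ stay in $\mcal{B}$. Hence $\mbf{S}_{\N,\N}=h(\mbf{J}^i)_{\N,\N}$, which is within $\zeta$ of $((\mbf{J}^i)^{-1})_{\N,\N}$. The matrices $\mbf{J}^i$ and $\mbf{M}$ have the same $i$th row. It follows that each node belongs to
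\[
\mcal{U}:=\Bigl\{i:\max_j|\Jhat_{i,j}-\mbf{M}_{i,j}|\le\epsilon\Bigr\}
\]
with probability at least $1-2\eta$.

Let $\mbf{f}$ be a unit eigenvector of $\mbf{M}$ with eigenvalue $-1$, and let $\mbf{f}'$ agree with $\mbf{f}$ on $\mcal{U}$ and vanish elsewhere. Then $\mathbb{E}\|\mbf{f}-\mbf{f}'\|^2\le2\eta$, so $\|\mbf{f}-\mbf{f}'\|\le1/(4\kappa)$ with positive probability. On that event,
\[
\mbf{f}'^\top\Jhat\mbf{f}'\le\mbf{f}'^\top\mbf{M}\mbf{f}'+(d+1)\epsilon\le-1+2\kappa\|\mbf{f}-\mbf{f}'\|+\tfrac14\le-\tfrac14 .
\]
This contradicts validity.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lattice}}
\label{app:lattice}

\begin{IEEEproof}
\emph{Upper bound.} Theorem~\ref{thm:tl} gives $k^*\le2m$. For finite $\kappa$, let $s=\lfloor\pi\sqrt{2\kappa}\rfloor$ and define $w:\mathbb{Z}\to\mathbb{R}$ by
\[
w(x)=\sqrt{\frac{2}{s+1}}\,\sin\frac{\pi x}{s+1}\quad(1\le x\le s),\qquad w(x)=0\quad\text{otherwise}.
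\]
Then $\sum_xw(x)^2=1$ and $\sum_x(w(x+1)-w(x))^2=2-2\cos\frac{\pi}{s+1}\le\frac{\pi^2}{(s+1)^2}$. The integer translates of $w(x)w(y)$, restricted to the lattice, thus form a $(2s-2,\pi/(s+1))$-partition. Since $4\kappa\pi^2/(s+1)^2<2$, Lemma~\ref{lem:ims} applies with $d=4$. It gives $k^*\le2s+2\le11\sqrt\kappa$.

\emph{Lower bound.} If $m\ge2k+2$, the lattice contains the boundary of the square $[0,2k+1]^2$, which is a cycle with $n=8k+4$ nodes. Let $\mcal{A}_1$ be its left side, $\mcal{A}_2$ the rest of its bottom side, and $\mcal{A}_3$ the remaining nodes. A $k$-ball that meets $\mcal{A}_1$ and $\mcal{A}_2$ has a center with both coordinates at most $k$. It therefore misses $\mcal{A}_3$, whose nodes all have a coordinate equal to $2k+1$. So the cycle is $k$-wide.

Taking $k=k^*(\G,\kappa)$, Lemmas~\ref{lem:decoy} and~\ref{lem:wide} show that either $m<2k+2\le4k$ or $\sqrt\kappa<40(8k+4)\le480k$.
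\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:deg}}
\label{app:deg}

The upper bound uses Chebyshev polynomials, as in the classical decay estimates for inverses of band matrices~\cite{demko}.

\begin{lemma}\label{lem:cheb}
Let $\theta=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. If $4|\N_\ell(i)|\le\theta^{2\ell}$ for all $i$, then for some $\delta>0$, depending only on $\kappa$ and $\ell$, the screened estimator is positive definite for all data.
\end{lemma}

\begin{IEEEproof}
The Chebyshev polynomial $C_\ell$ of the first kind satisfies $C_\ell(\frac{\kappa+1}{\kappa-1})=\frac12(\theta^\ell+\theta^{-\ell})$. We can therefore choose $\delta\le1/2$ so that $x_0=\frac{\kappa+1}{\kappa-1+2\delta}>1$ satisfies $C_\ell(x_0)>\theta^\ell/2$. Put
\[
\mbf{R}=\frac{(\kappa+1)\Id-2\Jtil_{\W,\W}}{\kappa-1+2\delta}.
\]
For $i\in\W$ and $\mcal{B}=\N_\ell(i)\cap\W$, acceptance of $i$ gives $\|\mbf{R}_{\mcal{B},\mcal{B}}\|\le1$. Column $i$ of $C_\ell(\mbf{R})$ is column $i$ of $C_\ell(\mbf{R}_{\mcal{B},\mcal{B}})$ padded with zeros. Its Euclidean norm is at most one, so the sum of its absolute entries is at most $\sqrt{|\mcal{B}|}\le\theta^\ell/2$. The spectral radius of $C_\ell(\mbf{R})$ is thus at most $\theta^\ell/2$. Since $C_\ell$ increases on $[1,\infty)$, all eigenvalues of $\mbf{R}$ are below $x_0$. This means that $\Jtil_{\W,\W}\succ\mbf{0}$.
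\end{IEEEproof}

\begin{lemma}\label{lem:girth}
Let $k\ge6$, and let $\G$ be $d$-regular with girth greater than $4k$.
\begin{enumerate}
\item[(a)] We have $k^*(\G,\kappa_d)>k$.
\item[(b)] If $d=3$ and $\G_L$ is obtained by replacing each edge with a path of $L$ edges, then $k^*(\G_L,(40L)^2)>(k-1)L$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $q=d-1$, and let $\mbf{A}$ be the adjacency matrix of $\G$.

\emph{Step 1: a global covariance.} Define $F_0=1$, $F_1=\lambda$, $F_2=\lambda^2-d$, and $F_{j+1}=\lambda F_j-qF_{j-1}$ for $j\ge2$. The entries of $F_j(\mbf{A})$ count non-backtracking walks of length $j$. For $P_t=\sum_{j=0}^{2k}t^jF_j$, the recurrence gives
\begin{equation}
(1-t\lambda+qt^2)P_t(\lambda)=1-t^2-t^{2k+1}F_{2k+1}(\lambda)+qt^{2k+2}F_{2k}(\lambda).
\label{eq:nb}
\end{equation}
It also gives $F_j(2\sqrt q\,x)=q^{j/2}\bigl(U_j(x)-U_{j-2}(x)/q\bigr)$ for $j\ge1$, where $U_j$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$.

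We claim that $P_t>0$ on $\mathbb{R}$ when $t=1/q$. For $\lambda\ge2\sqrt q$, all $F_j(\lambda)$ are nonnegative, so $P_t(\lambda)\ge1$. For $\lambda\le2\sqrt q$, the factor on the left of~\eqref{eq:nb} is at least $(1-t\sqrt q)^2>0$, so it suffices to check the right side. If $\lambda\le-2\sqrt q$, parity gives $F_{2k}(\lambda)\ge0\ge F_{2k+1}(\lambda)$, and the right side is positive. If $|\lambda|\le2\sqrt q$, then $|U_j|\le j+1$ gives $|t^jF_j(\lambda)|\le2j\,2^{-j/2}$. The right side is then at least
\[
\tfrac34-(4k+2)2^{-k-1/2}-2k\,2^{-k},
\]
which is positive for $k\ge6$. This proves the claim. By continuity, $P_t(\mbf{A})\succ\mbf{0}$ for all $t$ close enough to $1/q$.

Since the girth exceeds $4k$, each $k$-ball induces a tree, and any two of its nodes are joined by exactly one non-backtracking walk of length at most $2k$. The restriction of $P_t(\mbf{A})$ to any $k$-ball is therefore $\mbf{\Sigma}_t:=(t^{\dist(u,v)})_{u,v}$. This is the covariance of a Gaussian Markov chain on that tree, so $\mbf{\Sigma}_t^{-1}$ is supported on the diagonal and the tree edges.

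\emph{Step 2: proof of (a).} On the infinite $d$-regular tree, with adjacency operator $\mbf{A}_\infty$, the kernel $\Gam_t=(t^{\dist(u,v)})_{u,v}$ satisfies
\begin{equation}
\bigl((1+qt^2)\Id-t\mbf{A}_\infty\bigr)\Gam_t=(1-t^2)\Id .
\label{eq:tree}
\end{equation}
For $qt^2<1$ its columns are square summable, and $\|\mbf{A}_\infty\|=2\sqrt q$~\cite{kesten}. The spectra of $\Gam_t$ and of its compression $\mbf{\Sigma}_t$ therefore lie in
\begin{equation}
\left[\frac{1-t^2}{(1+t\sqrt q)^2},\ \frac{1-t^2}{(1-t\sqrt q)^2}\right].
\label{eq:spec}
\end{equation}
The upper endpoint is not an eigenvalue of $\mbf{\Sigma}_t$. Otherwise $\Gam_t$, and hence $\mbf{A}_\infty$, would have a finitely supported eigenvector, and the eigenvalue equation would fail at a child of a deepest node of its support.

At $t=1/q$ the endpoints of~\eqref{eq:spec} have ratio $\kappa_d$, so the condition number of $\mbf{\Sigma}_t$ is strictly below $\kappa_d$. Fix $t\in(1/q,1)$ so close to $1/q$ that this still holds and $P_t(\mbf{A})\succ\mbf{0}$. With $\beta=\|\mbf{\Sigma}_t\|$, put
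\[
\mbf{S}=P_t(\mbf{A})/\beta,\qquad \mbf{M}=\frac{\beta\bigl((1+qt^2)\Id-t\mbf{A}\bigr)}{1-t^2},\qquad \mbf{J}^i=\beta\mbf{\Sigma}_t^{-1}\oplus\Id,
\]
where $\mbf{\Sigma}_t^{-1}$ is placed on $\N_k(i)$. Then $\mbf{J}^i\in\Mod(\G,\kappa_d)$, and~\eqref{eq:decoy} holds by Step~1 and the row of~\eqref{eq:tree} at the center of the ball. Since $1+qt^2-td=(1-t)(1-qt)<0$, we have $\mbf{1}^\top\mbf{M}\mbf{1}<0$. So $(\mbf{S},\mbf{M})$ is a decoy on $V$, and Lemma~\ref{lem:decoy} gives (a).

\emph{Step 3: proof of (b).} Fix $t\in(1/2,3/5]$ with $P_t(\mbf{A})\succ\mbf{0}$, and let $\tau=t^{1/L}$. Give the original nodes the covariance $P_t(\mbf{A})$. Fill in the paths conditionally independently, each from the law of a stationary unit-variance AR(1) chain with coefficient $\tau$, conditioned on its two ends. This defines a covariance $\mbf{S}'\succ\mbf{0}$ on $\G_L$.

On the subdivision $\mcal{T}$ of any $k$-ball of $\G$, this law is the unit-variance Markov chain with edge correlation $\tau$. Indeed, the two laws agree on the original nodes, and so do their conditional laws given those nodes. The concentration matrix on $\mcal{T}$ is therefore
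\[
\mbf{K}_{\mcal{T}}=\frac{\Id-\tau\mbf{A}_{\mcal{T}}+\tau^2(\mbf{D}_{\mcal{T}}-\Id)}{1-\tau^2},
\]
where $\mbf{A}_{\mcal{T}}$ and $\mbf{D}_{\mcal{T}}$ are the adjacency and degree matrices. Define $\mbf{M}'$ by the same formula on all of $\G_L$. For a node $i$ of $\G_L$, center $\mcal{T}$ at a nearest original node. Then $\mcal{T}$ contains the $(k-1)L$-ball around $i$, and $\mbf{K}_{\mcal{T}}\oplus\Id$ and $\mbf{M}'$ have the same $i$th row.

The form $\mbf{x}^\top\mbf{M}'\mbf{x}$ is the sum of the AR(1) concentration forms of the paths, minus $2x_u^2$ for each original node $u$. Set $x_u=1$ at the original nodes and minimize over the other nodes. Each path then contributes $2/(1+t)$, and the total is $|V|\bigl(3/(1+t)-2\bigr)<0$. So $\mbf{M}'$ has a negative eigenvalue.

It remains to bound the condition number. Since $1-\tau^2\ge(1-t^2)/L$, the row sums give $\|\mbf{K}_{\mcal{T}}\|\le6/(1-\tau^2)\le10L$. Conditioning on the original nodes gives
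\[
\mbf{K}_{\mcal{T}}^{-1}=\mbf{W}\mbf{\Sigma}_t\mbf{W}^\top+\mbf{Z},
\]
with regression matrix $\mbf{W}$ and conditional covariance $\mbf{Z}$. The matrix $\mbf{W}$ is nonnegative, with row sums at most $1$ and column sums at most $3L$, so $\|\mbf{W}\|^2\le3L$. The matrix $\mbf{Z}$ is block diagonal with blocks of trace at most $L$. By~\eqref{eq:spec}, $\|\mbf{\Sigma}_t\|\le44$. Hence $\beta':=\|\mbf{K}_{\mcal{T}}^{-1}\|\le133L$, and $\beta'\mbf{K}_{\mcal{T}}\oplus\Id\in\Mod(\G_L,(40L)^2)$. All the trees $\mcal{T}$ are isomorphic, so $\beta'$ does not depend on $i$. Thus $(\mbf{S}'/\beta',\beta'\mbf{M}')$ is a $((k-1)L,(40L)^2)$-decoy, which gives (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:deg}]
If $\kappa<\kappa_d$, then $\theta^2>d-1$. Since $|\N_\ell(i)|\le3(d-1)^\ell$, Lemma~\ref{lem:cheb} applies with an $\ell$ that depends only on $d$ and $\kappa$. For any finite $\kappa$ we have $\log\theta\ge2/\sqrt\kappa$, so the lemma also applies with $\ell=\lceil\frac14\sqrt\kappa\log(4p)\rceil$. In both cases $k^*\le\ell+4$.

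For the lower bound we use the theorem of Erd\H{o}s and Sachs~\cite{erdos}: for all $d,g\ge3$, there is a connected $d$-regular graph of girth at least $g$ with at most $4(d-1)^g$ nodes. If $\kappa_d\le\kappa<1600$, apply Lemma~\ref{lem:girth}(a) to such a graph with at most $p$ nodes and girth of order $\log p$. If $1600\le\kappa\le p$, take a cubic graph with at most $\sqrt p$ nodes and girth of order $\log p$, and put $L=\lfloor\sqrt\kappa/40\rfloor\ge\sqrt\kappa/80$. Then $\G_L$ has at most $2L\sqrt p\le p$ nodes and degrees at most $3$, and Lemma~\ref{lem:girth}(b) gives the bound.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:prob}}
\label{app:prob}

\begin{IEEEproof}
Choose $\lfloor m/(4k+2)\rfloor^2$ disjoint square tiles with $4k+2$ nodes per side. Place the $k$-wide cycle of Appendix~\ref{app:lattice} in the middle of each tile, so that the $k$-balls around its nodes stay in the tile. Let $\mbf{J}^*$ be the direct sum of the matrices $\mbf{K}$ of Lemma~\ref{lem:triangle} on these cycles and the identity elsewhere. Then $\mbf{J}^*\in\Mod(\G,\kappa)$.

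Fix one cycle $\Cy$, and let $\Omega$ be the event $\mbf{1}^\top\Jhat_{\Cy,\Cy}\mbf{1}<0$. It depends only on the data in that tile. Suppose first that the data have covariance $\Psi(\Gam)\oplus\Id$. By Lemma~\ref{lem:wide}, \eqref{eq:accuracy} and a union bound, with probability at least $1/2$ all rows indexed by $\Cy$ are entrywise within $1$ of those of $\Psi(\mbf{K})\oplus\Id$. Each row has at most five positions in $\Etilde$, so in that case $\mbf{1}^\top\Jhat_{\Cy,\Cy}\mbf{1}\le-15n/2+5n<0$. Thus $\Omega$ has probability at least $1/2$.

By Lemma~\ref{lem:triangle}(c) and (d), the eigenvalues $\lambda_j$ of $\Gam^{-1}\Psi(\Gam)$ lie in $[1/49,13]$, and at most six of them differ from $1$. The Kullback--Leibler divergence of one sample with covariance $\Psi(\Gam)\oplus\Id$ from one with covariance $\Gam\oplus\Id$ is therefore
\[
\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\le3(12-\log13)<29 .
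\]
On the tile, the second law agrees with the law under $\mbf{J}^*$. The data processing inequality now gives
\[
\tfrac12\log\frac1{P_{\mbf{J}^*}(\Omega)}-\log2\le29T,
\]
that is, $P_{\mbf{J}^*}(\Omega)\ge\frac14e^{-58T}$. The events for different tiles are independent under $\mbf{J}^*$, and none of them occurs if $\Jhat$ is semidefinite. The bound follows from $1-x\le e^{-x}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:triangle}}
\label{app:triangle}

\begin{IEEEproof}
The idea is to couple the nodes of each arc so strongly that the cycle behaves like a triangle. Let $\mcal{A}_r$ run from $a_r$ to $b_r$, with $b_r$ adjacent to $a_{r+1}$ and indices taken modulo $3$. Let $\mcal{D}(\mbf{x})$ be the sum of $(x_u-x_v)^2$ over the cycle edges that lie within an arc. Define the symmetric matrix $\mbf{Q}$ by
\begin{equation}
\mbf{x}^\top\mbf{Q}\mbf{x}=78n\,\mcal{D}(\mbf{x})+\sum_{r=1}^3(x_{b_r}+x_{a_{r+1}})^2-\frac12\sum_{r=1}^3x_{a_r}^2,
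\label{eq:Q}
\end{equation}
and put $\mbf{K}=5n\mbf{Q}$. The map $\Psi$ replaces each $(x_{b_r}+x_{a_{r+1}})^2$ by $(x_{b_r}-x_{a_{r+1}})^2$ and leaves the other terms unchanged. Evaluating at $\mbf{x}=\mbf{1}$ gives (b).

Write $y_r=x_{a_r}$ and $z_r=x_{b_r}-x_{a_r}$. By the Cauchy--Schwarz inequality, $\|\mbf{z}\|^2\le n\mcal{D}(\mbf{x})$. Replacing $x_{b_r}$ by $y_r$ in the middle sum of~\eqref{eq:Q} gives the positive definite form
\[
\mbf{x}^\top\mbf{Q}_0\mbf{x}=78n\,\mcal{D}(\mbf{x})+\mbf{y}^\top\mbf{B}\mbf{y},\qquad \mbf{B}=\tfrac12\Id+\mbf{1}\mbf{1}^\top\in\mathbb{R}^{3\times3}.
\]
Since $\sum_r(y_r+y_{r+1})^2=\|\mbf{y}\|^2+(\mbf{1}^\top\mbf{y})^2\le2\mbf{y}^\top\mbf{B}\mbf{y}$, we have
\begin{align*}
|\mbf{x}^\top(\mbf{Q}-\mbf{Q}_0)\mbf{x}|&=\Bigl|2\sum_rz_r(y_r+y_{r+1})+\|\mbf{z}\|^2\Bigr|\\
&\le\frac1{12}\sum_r(y_r+y_{r+1})^2+13\|\mbf{z}\|^2\le\frac16\,\mbf{x}^\top\mbf{Q}_0\mbf{x}.
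\end{align*}
Therefore
\begin{equation}
\tfrac56\mbf{Q}_0\preceq\mbf{Q}\preceq\tfrac76\mbf{Q}_0 .
\label{eq:compare}
\end{equation}

For $u\in\mcal{A}_r$ we have $x_u^2\le2y_r^2+2n\mcal{D}(\mbf{x})$. Summing over $u$,
\[
\|\mbf{x}\|^2\le2n\|\mbf{y}\|^2+2n^2\mcal{D}(\mbf{x})\le4n\,\mbf{x}^\top\mbf{Q}_0\mbf{x}\le\mbf{x}^\top\mbf{K}\mbf{x}.
\]
Each node lies on two cycle edges, so~\eqref{eq:Q} gives $\mbf{Q}\preceq312n\Id$ and $\mbf{K}\preceq1560n^2\Id$. This proves (a).

For (c), use as coordinates $\mbf{y}$ and the increments along the edges within the arcs. This change of variables is block diagonal with respect to the arcs, so it commutes with $\bd$. In the new coordinates, $\mbf{Q}_0^{-1}$ is the direct sum of $\mbf{B}^{-1}=2\Id-\frac47\mbf{1}\mbf{1}^\top$ and a multiple of the identity. The matrix $\mbf{B}^{-1}$ has diagonal entries $10/7$ and eigenvalues $2$, $2$ and $2/7$. Hence
\[
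\tfrac15\bd(\mbf{Q}_0^{-1})\preceq\mbf{Q}_0^{-1}\preceq\tfrac75\bd(\mbf{Q}_0^{-1}).
\]
By~\eqref{eq:compare}, $\frac67\mbf{Q}_0^{-1}\preceq\mbf{Q}^{-1}\preceq\frac65\mbf{Q}_0^{-1}$, and $\bd$ preserves the semidefinite order. Combining these facts,
\[
\tfrac17\bd(\Gam)\preceq\Gam\preceq\tfrac{49}{25}\bd(\Gam).
\]
Substituting into $\Psi(\Gam)=2\bd(\Gam)-\Gam$ gives (c).

Finally, $\{a_r,b_r\}$ separates the interior of $\mcal{A}_r$ from the rest of the cycle. By the Markov property, $\Gam_{\mcal{A}_r,\Cy\setminus\mcal{A}_r}$ has rank at most two. Each of the three block rows of $\Psi(\Gam)-\Gam$ thus has rank at most two, which gives (d).
\end{IEEEproof}

\end{document}
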